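# On the Round Complexity of Convex Optimization with Semi-Sensitive Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of interaction convex empirical risk minimization needs when the learner sees the sensitive features only through noisy sums of vectors. If these features take $k$ values, we show that about $(\log k/\alpha^2)^{1/3}$ rounds give excess risk $\alpha$ for Lipschitz losses, down to the optimal private risk. For condition number $\kappa$, about $(\kappa\log k)^{1/3}$ rounds suffice. The bounds are dimension-independent and improve on the $1/\alpha$ and $\sqrt\kappa$ rounds of accelerated gradient methods. For large $k$, we prove nearly matching lower bounds that allow arbitrary queries.

## 1 Introduction

Empirical risk minimization (ERM) asks for a point of a convex set $\mathcal W$ that nearly minimizes $\mathcal L(w;D)=\frac1n\sum_i\ell(w;x_i)$, where $D=\{x_i\}_{i\in[n]}$ is a dataset. The gap to the minimum is the *excess risk*. Under *semi-sensitive* differential privacy (DP), an example is a pair $x_i=(x_i^{\rm pub},x_i^{\rm priv})\in\mathcal X^{\rm pub}\times\mathcal X^{\rm priv}$, and only its second part is protected. We write $k=|\mathcal X^{\rm priv}|\ge2$.

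Ghazi et al. (2024) showed that this model admits excess risk about $n^{-1/2}$, with a polylogarithmic dependence on $k$ and none on the dimension. Their optimizer accesses the data through *linear vector queries*: it picks a map $f$ from examples to a Euclidean unit ball and receives an estimate of $f(D)=\frac1n\sum_if(x_i)$. It makes $n^2$ adaptive queries for a Lipschitz loss and about $\kappa$ for a loss with condition number $\kappa$.

The number of queries barely affects their error. It matters, however, when the learner has the public features and another party has the sensitive ones and releases only noisy sums. Each adaptive query is then a round trip. We therefore ask: *how many linear vector queries does convex ERM need, and does the answer depend on $k$?*

Smoothing followed by acceleration gives excess risk $\alpha$ in about $1/\alpha$ rounds, and handles condition number $\kappa$ in about $\sqrt\kappa$ rounds (see d'Aspremont, 2008; Arjevani and Shamir, 2015; Feldman et al., 2017). To our knowledge, these are the best dimension-independent bounds known for general losses when the error must be polylogarithmic in $k$. Arjevani and Shamir prove them optimal for a broad class of distributed algorithms. Randomizing the sensitive features needs only one round, but its error grows as $\sqrt k$ (Ghazi et al., 2021; Chua et al., 2026).

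### 1.1 Our Contributions

We show that a finite sensitive domain turns the square root of acceleration into a cube root. A *Gaussian learner* sees only $f(D)$ plus Gaussian noise for each query, with total zero-concentrated DP (zCDP) budget $\rho\le1$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$ only.

**Theorem 1** (Informal; see Theorem 10). *For $G$-Lipschitz convex losses on a domain of radius $R$, there is a $T$-round Gaussian learner with expected excess risk*
$$RG\cdot\tilde O\left(\min\left\{\frac1T,\frac{\sqrt{\log k}}{T^{3/2}}\right\}+\frac{(\log k/\rho)^{1/4}}{\sqrt n}\right).$$

The second term is the rate of Ghazi et al. (2024). For constant $\rho$ and $\log k=\mathrm{polylog}(n)$, it is reached in $\tilde O(n^{1/3})$ rounds, where acceleration takes about $n^{1/2}$.

**Theorem 2** (Informal; see Theorem 13 and Corollary 14). *If $k\ge n^{C\log n}$ for a constant $C$, then Theorem 1 is tight for every $T$. If the answers have adversarial errors of size $\tilde O(n^{-1/2})$, its first term is necessary already for $k\ge n^7$ and $T<n$.*

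The same cube root appears for strongly convex and smooth losses.

**Theorem 3** (Informal; see Theorem 10 and Corollary 14). *For $G$-Lipschitz, $\mu$-strongly convex, $\lambda$-smooth losses with $\kappa=\lambda/\mu$, a Gaussian learner attains expected excess risk $\tilde O\big(\frac{G^2}{\mu}\cdot\frac{\sqrt{\log k/\rho}}{n}\big)$ in $\tilde O(\min\{\sqrt\kappa,(\kappa\log k)^{1/3}\})$ rounds. If $k\ge n^{C\log n}$ and $2\le\kappa\le n$, essentially this many rounds are needed even for excess risk $G^2/\lambda$.*

Finally, solving one problem makes later problems on the same dataset cheaper.

**Theorem 4** (Informal; see Theorem 9). *Suppose $m$ such problems arrive one after another and every query is answered to within $\alpha$. Then each can be solved to excess risk $O(\alpha^2G^2/\mu)$, using $O\big((m+m^{2/3}(\kappa\log k)^{1/3})\log^2(e/\alpha)\big)$ queries in total.*

The private query-answering algorithm of Ghazi et al. (2024) supplies such answers. Once $m\ge\kappa\log k$, each problem costs polylogarithmically many rounds on average.

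### 1.2 Technical Overview

**Learning a Preconditioner.** The learner keeps a distribution over the sensitive feature of each example, and uses the resulting synthetic loss as a preconditioner. Consider a problem with condition number $s$. We show that a preconditioned step either halves the gradient, or yields a multiplicative weight update that lowers the cross-entropy to the true data by $\Omega(1/s)$. The usual analysis would give only $1/s^2$. The gain comes from the convexity and smoothness of each individual loss, which force the test function of the update to have second moment at most $1/s$. Hence only $O(s\log k)$ steps fail.

**From Preconditioning to Fewer Rounds.** An accelerated proximal method reduces condition number $\kappa$ to about $\sqrt{\kappa/s}$ subproblems with condition number $s$. They all share one synthetic distribution, so the failures are paid for once. The total is about $\sqrt{\kappa/s}+s\log k$, and balancing gives $(\kappa\log k)^{1/3}$.

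**Comparison to Previous Work.** The synthetic distributions and their potential are those of Ghazi et al. (2024), who build on Hardt and Rothblum (2010). Ullman (2015) already derived multiplicative updates from minimizers of a synthetic loss.

The preconditioned step is that of Shamir et al. (2014) and Hendrikx et al. (2020). Their preconditioners use raw samples, which our learner does not have. Jiang and Mokhtari (2023) learn a matrix preconditioner from rejected steps, with a dimension-dependent gain. Our second-moment bound resembles that of Johnson and Zhang (2013), and the outer loop goes back to Güler (1992). Bubeck et al. (2019) obtain about $(d/\alpha^2)^{1/3}$ parallel rounds in dimension $d$ by a different method; our bound has $\log k$ in place of $d$.

**Lower Bounds.** Smith et al. (2017) asked whether private convex optimization needs interaction. Dagan and Feldman (2020) ruled out one round of statistical queries and left several rounds open. We hide the chain function of Arjevani and Shamir (2015) behind pointer chasing, which Joseph et al. (2020) used for round separations in local DP. An example can hold only about $\log k$ pointers, and this produces the dependence on $k$.

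Gaussian noise can be much smaller than the sampling error, so a statistical query bound does not suffice for Gaussian learners. We instead change one example at a time, as Cheu and Ullman (2021) do, and handle adaptivity by approximating its likelihood ratio with a polynomial.

## 2 Preliminaries

All norms are Euclidean or Hilbert norms. A *synthetic distribution* is a tuple $\mathbf p=(p_i)_{i\in[n]}$ of distributions on $\mathcal X^{\rm priv}$. For a function $f$ on examples, let
$$f(\mathbf p)=\frac1n\sum_{i}\sum_y p_i(y)f(x_i^{\rm pub},y),\qquad \Psi(\mathbf p)=\frac1n\sum_i\ln\frac1{p_i(x_i^{\rm priv})}.$$
We define $\mathcal L(w;\mathbf p)$ in the same way and abbreviate $\mathcal L(w;D)$ to $\mathcal L(w)$. The potential $\Psi$ is nonnegative, and equals $\ln k$ when every $p_i$ is uniform.

### 2.1 Differential Privacy and Learners

Two datasets are neighbors if they differ only in the sensitive part of one example. All privacy statements refer to this relation.

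**Definition 5.** A *$T$-round learner* knows the loss and the public features. It adaptively asks at most $T$ linear vector queries $f_t$, of any finite dimensions, and outputs a point of $\mathcal W$.

- Answers $e_t$ are *$\alpha$-accurate on average* if $\sum_t\|e_t-f_t(D)\|^2\le T\alpha^2$.
- The learner is *$\rho$-Gaussian* if it receives $v_t=f_t(D)+z_t$ with fresh noise $z_t\sim\mathcal N(0,\sigma_t^2I)$, where the $\sigma_t$ are fixed in advance and $\sum_t2/(n\sigma_t)^2\le\rho$.

A batch of queries can be concatenated and rescaled into one, so we identify queries with rounds. We do not charge for local computation, and assume that explicit convex programs are solved exactly.

Each $f_t(D)$ has sensitivity $2/n$. By Bun and Steinke (2016), the transcript of a $\rho$-Gaussian learner is therefore $\rho$-zCDP, and hence $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

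### 2.2 Assumptions on the Loss Function

The set $\mathcal W$ is compact and convex. Passing to its affine hull, we assume it has nonempty interior. Its normal cone at $w$ is $N_{\mathcal W}(w)$. Every $\ell(\cdot;x)$ is convex and $G$-Lipschitz. Strong convexity and smoothness, when assumed, also hold for every $x$. We use two standard facts.

**Fact 6** (Co-coercivity). *If $h$ is convex and $\lambda$-smooth on $\mathcal W$, then*
$$\|\nabla h(w')-\nabla h(w)\|^2\le\lambda\langle\nabla h(w')-\nabla h(w),w'-w\rangle.$$

For $h\in C^2$, the gradient difference is $H(w'-w)$ with $0\preceq H\preceq\lambda I$. Mollification and continuity give the general case.

**Fact 7** (Moreau smoothing). *Let $\mathcal W$ lie in the ball of radius $R$ about the origin, and let $a\in(0,1]$. On $\mathcal W$, the loss*
$$\tilde\ell(w;x)=\min_{v\in\mathcal W}\Big\{\ell(v;x)+\frac{G}{2aR}\|w-v\|^2\Big\}+\frac{aG}{2R}\|w\|^2$$
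*is $2G$-Lipschitz, $(aG/R)$-strongly convex and $((a+1/a)G/R)$-smooth. Moreover, $|\tilde\ell-\ell|\le aRG/2$.*

## 3 Answering Linear Vector Queries from Gaussian Sums

The norm of the noise $z_t$ grows with the dimension. Ghazi et al. (2024) remove this dependence with the help of a threshold test on exact answers, which a Gaussian learner cannot run. We show that post-processing suffices for accuracy on average. The method is an implicit update (Kulis and Bartlett, 2010), and can be viewed as an online form of the projection mechanism (Nikolov et al., 2013).

**Theorem 8.** *Let $\beta\in(0,1)$. A $T$-round $\rho$-Gaussian learner can compute, after each round $t$, an estimate $e_t$ such that with probability at least $1-\beta$ the estimates are $\alpha$-accurate on average, where $\alpha^2=\frac4n\sqrt{\ln(k/\beta)/\rho}$.*

*Proof.* Take $\sigma_t^2=\sigma^2=2T/(\rho n^2)$ and $\eta=\sqrt{\ln(k/\beta)/(2\sigma^2T)}$. Pad with zero queries if fewer than $T$ are asked. Let $\mathrm{KL}$ denote relative entropy averaged over $i$. Starting from the uniform $\mathbf q^0$, set
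$$\mathbf q^t=\arg\min_{\mathbf q}\Big\{\mathrm{KL}(\mathbf q\|\mathbf q^{t-1})+\frac\eta2\|f_t(\mathbf q)-v_t\|^2\Big\},\qquad e_t=f_t(\mathbf q^t).$$
The minimizer has full support, and first-order optimality gives constants $Z_i$ with
$$\ln\frac{q_i^t(y)}{q_i^{t-1}(y)}=\eta\langle v_t-e_t,f_t(x_i^{\rm pub},y)\rangle-\ln Z_i .$$
Average this identity under the true data and under $\mathbf q^t$, and subtract. Since $v_t=f_t(D)+z_t$, we obtain
$$\eta\|e_t-f_t(D)\|^2=\Psi(\mathbf q^{t-1})-\Psi(\mathbf q^t)+\eta\langle z_t,e_t-f_t(D)\rangle-\mathrm{KL}(\mathbf q^t\|\mathbf q^{t-1}).$$
Apply the Donsker–Varadhan inequality to the pair $(i,y)$, with $i$ uniform. It bounds the last two terms together by $\ln Y_t$, where
$$Y_t=\frac1n\sum_{i,y}q_i^{t-1}(y)\exp\big(\eta\langle z_t,f_t(x_i^{\rm pub},y)-f_t(x_i)\rangle\big).$$
Given the past, $\mathbb E Y_t\le e^{2\eta^2\sigma^2}$. By Markov's inequality for $\prod_tY_t$, with probability at least $1-\beta$ we have $\sum_t\ln Y_t\le2\eta^2\sigma^2T+\ln(1/\beta)$. Summing over $t$ then gives
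$$\sum_t\|e_t-f_t(D)\|^2\le\frac{\ln(k/\beta)}\eta+2\eta\sigma^2T=T\alpha^2.\qquad\blacksquare$$

## 4 From Few Linear Vector Queries to Convex Optimization

The following deterministic reduction is our main technical result.

**Theorem 9.** *Let $\alpha\in(0,1]$ and $\Lambda=\ln(e/\alpha)$. Consider $m$ ERM problems on $D$, each of which may be chosen after the previous ones are solved. Suppose their losses are $G$-Lipschitz, $\mu$-strongly convex and $\lambda$-smooth, and let $\kappa=\lambda/\mu$. There is a learner with*
$$T=O\Big(m\Lambda^2\min\big\{\sqrt\kappa,\ 1+(\kappa\ln k/m)^{1/3}\big\}\Big)$$
*rounds in total that has the following guarantees.*

1. *If the answers are $\alpha$-accurate on average, the average of the $m$ excess risks is $O(\Lambda^2\alpha^2G^2/\mu)$.*
2. *If every answer has error at most $\alpha$, every excess risk is $O(\alpha^2G^2/\mu)$.*

Together with Theorem 8, it yields our private learners.

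**Theorem 10.** *Let $n\ge2$, $\rho\in(0,1]$ and $\alpha_0=2(\ln(kn)/\rho)^{1/4}/\sqrt n$.*

1. *For $G$-Lipschitz, $\mu$-strongly convex, $\lambda$-smooth losses, there is a $\rho$-Gaussian learner with $O(\ln^2n\cdot\min\{\sqrt\kappa,(\kappa\ln k)^{1/3}\})$ rounds and expected excess risk $O(\alpha_0^2\ln^2n\cdot G^2/\mu)$.*
2. *For $G$-Lipschitz convex losses on a domain of radius $R$, and every $T\ge1$, there is a $T$-round $\rho$-Gaussian learner with expected excess risk*
$$RG\cdot O\left(\min\left\{\frac{\ln^2n}T,\frac{\ln^3n\,\sqrt{\ln k}}{T^{3/2}}\right\}+\alpha_0\ln n\right).$$

Until the end of the proof of Theorem 9, we rescale the losses so that $G=1$. Then $\nabla\ell(w;\cdot)$ is a valid query.

### 4.1 Proximal Steps via Multiplicative Updates

Fix $\nu\ge0$ and $\gamma>0$, and put $s=\lambda/(\mu+\nu)$. Algorithm 1 approximately minimizes $\mathcal L(w)+\frac\nu2\|w-c\|^2$ over $\mathcal W$. Its state is a pair $(w,\xi)$ with $\xi\in N_{\mathcal W}(w)$. The *residual* of this state is
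$$r=\nabla\mathcal L(w)+\nu(w-c)+\xi.$$
The synthetic distribution $\mathbf p$ starts uniform and is **kept between calls**. It is separate from the distribution $\mathbf q$ of Section 3.

> **Algorithm 1:** $\mathrm{Prox}(c)$
>
> Let $w$ be the projection of $c$ onto $\mathcal W$, and let $\xi=\nu(c-w)$. Repeat the following pass.
>
> 1. Query $\nabla\ell(w;\cdot)$ and receive $g$. Set $\hat r=g+\nu(w-c)+\xi$. If $\|\hat r\|\le\gamma$, **return** $w$.
> 2. Let $w'$ minimize $H(u)=\mathcal L(u;\mathbf p)+\langle g-\nabla\mathcal L(w;\mathbf p),u\rangle+\frac\nu2\|u-c\|^2$ over $\mathcal W$. Set $\xi'=-\nabla H(w')$, which lies in $N_{\mathcal W}(w')$.
> 3. Query $\nabla\ell(w';\cdot)$ and receive $g'$. Set $\hat r'=g'+\nu(w'-c)+\xi'$.
> 4. (*Move.*) If $\|\hat r'\|\le\|\hat r\|/2$, replace $(w,\xi)$ by $(w',\xi')$.
> 5. (*Update.*) Otherwise, multiply each $p_i(y)$ by $\exp(\varphi(x_i^{\rm pub},y)/4)$ and renormalize each $p_i$, where
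> $$\varphi(x)=\frac{\langle\nabla\ell(w';x)-\nabla\ell(w;x),\ \hat r'\rangle}{s\,\|\hat r\|\,\|\hat r'\|}.$$

For a pass that does not return, let $E=\|g-\nabla\mathcal L(w)\|+\|g'-\nabla\mathcal L(w')\|$ be its error. Every such pass makes progress unless $E$ is large.

**Lemma 11.**

1. *A move decreases $\ln(1+\|r\|/\gamma)$ by at least $(1-5E/\gamma)/4$.*
2. *An update decreases $\Psi(\mathbf p)$ by at least $(1-4E/\gamma)/(16s)$.*
3. *If $s\le1/8$, an update occurs only when $4E/\gamma\ge1$.*

*Proof.* (1) Let $b$ and $b'$ be the norms of the residual before and after the move. The tests in steps 1 and 4 give $b\ge\gamma-E$ and $b'\le b/2+E$. Considering $b\ge\gamma$ and $b<\gamma$ separately, we get $\frac b{\gamma+b}\ge\frac12-\frac E{2\gamma}$. Hence
$$\ln\frac{\gamma+b'}{\gamma+b}\le\frac{E-b/2}{\gamma+b}\le-\frac14+\frac{5E}{4\gamma}.$$

(2) Write $\Delta=w'-w$ and $d(x)=\nabla\ell(w';x)-\nabla\ell(w;x)$. By definition, $\xi'=-d(\mathbf p)-g-\nu(w'-c)$. This gives
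$$-\hat r=d(\mathbf p)+\nu\Delta+\xi'-\xi,\qquad \hat r'=g'-g-d(\mathbf p).\tag{1}$$
Normal cones are monotone, so $\langle\xi'-\xi,\Delta\rangle\ge0$. The first identity therefore implies
$$\langle d(\mathbf p),\Delta\rangle+\nu\|\Delta\|^2\le\|\hat r\|\,\|\Delta\|.$$
Strong convexity gives $\langle d(\mathbf p),\Delta\rangle\ge\mu\|\Delta\|^2$. It follows that $\|\Delta\|\le\|\hat r\|/(\mu+\nu)$ and $\langle d(\mathbf p),\Delta\rangle\le\|\hat r\|^2/(\mu+\nu)$.

By smoothness, $\|d(x)\|\le s\|\hat r\|$ for every $x$. By Fact 6 applied to each $\ell(\cdot;x)$, the average of $\|d(x)\|^2$ under $\mathbf p$ is at most $\lambda\langle d(\mathbf p),\Delta\rangle\le s\|\hat r\|^2$. Thus
$$|\varphi|\le1,\qquad(\varphi^2)(\mathbf p)\le1/s.\tag{2}$$
The second identity in (1) shows that $d(D)-d(\mathbf p)$ is within $E$ of $\hat r'$. In an update, $\|\hat r'\|>\|\hat r\|/2$ and $\|\hat r\|>\gamma$, so
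$$\varphi(D)-\varphi(\mathbf p)\ge\frac{\|\hat r'\|-E}{s\|\hat r\|}\ge\frac1s\Big(\frac12-\frac E\gamma\Big).\tag{3}$$
Now use $e^u\le1+u+u^2$ for $|u|\le1$, and $\ln(1+u)\le u$. The decrease of $\Psi$ is
$$\frac{\varphi(D)}4-\frac1n\sum_i\ln\sum_yp_i(y)e^{\varphi(x_i^{\rm pub},y)/4}\ \ge\ \frac{\varphi(D)-\varphi(\mathbf p)}4-\frac{(\varphi^2)(\mathbf p)}{16}\ \ge\ \frac{1-4E/\gamma}{16s}.$$

(3) By (2), the left side of (3) is at most $2$. Hence $E/\gamma\ge\frac12-2s\ge\frac14$. $\blacksquare$

### 4.2 Strongly Convex and Smooth Case via Acceleration

Let $\theta\in(0,1]$ and $\nu=\mu(\theta^{-2}-1)$, so that $s=\kappa\theta^2$. Starting from any $w_0=u_0\in\mathcal W$, iterate
$$c_j=\frac{w_{j-1}+\theta u_{j-1}}{1+\theta},\qquad w_j=\mathrm{Prox}(c_j),\qquad u_j=w_{j-1}+\frac{w_j-w_{j-1}}\theta.\tag{4}$$
Let $w^*$ minimize $\mathcal L$, and let $r_j$ be the residual when the $j$th call returns. Define
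$$V_j=\mathcal L(w_j)-\mathcal L(w^*)+\frac\mu2\|u_j-w^*\|^2.$$

**Lemma 12.** *We have $V_0\le1/\mu$ and $V_j\le(1-\theta/2)V_{j-1}+2\theta\|r_j\|^2/\mu$.*

*Proof.* Strong convexity gives $V_0\le2(\mathcal L(w_0)-\mathcal L(w^*))\le\|\nabla\mathcal L(w_0)\|^2/\mu\le1/\mu$.

The vector $h=r_j-\nu(w_j-c_j)$ lies in $\nabla\mathcal L(w_j)+N_{\mathcal W}(w_j)$. So for every $v\in\mathcal W$,
$$\mathcal L(v)\ge\mathcal L(w_j)+\langle h,v-w_j\rangle+\frac\mu2\|v-w_j\|^2.$$
Combine the cases $v=w_{j-1}$ and $v=w^*$ with weights $1-\theta$ and $\theta$:
$$\mathcal L(w_j)-\mathcal L(w^*)\le(1-\theta)\big(\mathcal L(w_{j-1})-\mathcal L(w^*)\big)+\theta\langle h,u_j-w^*\rangle-\frac{\theta\mu}2\|w_j-w^*\|^2 .$$
From (4) and the choice of $\nu$,
$$\theta\nu(w_j-c_j)=\mu(1-\theta)(u_j-u_{j-1})+\mu\theta(u_j-w_j).$$
Substitute this into $\theta h$. Then apply $-2\langle u_j-v,u_j-w^*\rangle\le\|v-w^*\|^2-\|u_j-w^*\|^2$ with $v=u_{j-1}$ and with $v=w_j$. The result is
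$$V_j\le(1-\theta)V_{j-1}+\theta\langle r_j,u_j-w^*\rangle\le(1-\theta)V_{j-1}+\frac{\theta\|r_j\|^2}\mu+\frac\theta2V_j .$$
Rearranging proves the claim, since $1-\theta\le(1-\theta/2)^2$ and $1-\theta/2\ge1/2$. $\blacksquare$

*Proof of Theorem 9.* Set
$$\theta=\max\Big\{(8\kappa)^{-1/2},\ \min\big\{1,(m/(\kappa\ln k))^{1/3}\big\}\Big\},\qquad\gamma=20\alpha,\qquad N=\lceil4\Lambda/\theta\rceil,$$
$$T=1+\big\lceil64m/\theta+16mN\ln(1+1/\gamma)+2mN\big\rceil=O(m\Lambda^2/\theta).$$
For each problem, run $N$ iterations of (4) and output $w_N$. All problems share $\mathbf p$. If $T$ queries are ever used up, output arbitrary feasible points.

**Round Analysis.** We show that this does not happen when the answers are $\alpha$-accurate on average. By Cauchy–Schwarz, the errors of the at most $T$ answers sum to at most $T\alpha$.

Each call starts with residual $\nabla\mathcal L(w)$, of norm at most $1$, and updates do not change the residual. By Lemma 11(1),
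$$\#\text{moves}\le4mN\ln(1+1/\gamma)+\frac5\gamma\sum_{\text{moves}}E.$$
Our choice of $\theta$ ensures that $s\ln k\le m/\theta$ or $s=1/8$. In the first case, use Lemma 11(2) and the fact that $\Psi$ starts at $\ln k$ and stays nonnegative. In the second case, use Lemma 11(3). Either way,
$$\#\text{updates}\le\frac{16m}\theta+\frac4\gamma\sum_{\text{updates}}E.$$
A move or an update takes two queries, and each call makes at most one further query. The number of queries is thus at most
$$mN+8mN\ln(1+1/\gamma)+\frac{32m}\theta+\frac{10T\alpha}\gamma\le\frac{T-1}2+\frac T2<T.$$

**Utility Analysis.** Let $\zeta_j$ be the error of the last answer in the $j$th call, so that $\|r_j\|\le\gamma+\zeta_j$. Unrolling Lemma 12 and using $e^{-\theta N/2}\le\alpha^2$ gives
$$\mu V_N\le\alpha^2+8\gamma^2+4\theta\sum_{j\le N}(1-\theta/2)^{N-j}\zeta_j^2 .$$
Over all $m$ problems, the $\zeta_j^2$ sum to at most $T\alpha^2$. Since $\theta T/m=O(\Lambda^2)$, this proves (1). If every $\zeta_j\le\alpha$, the last term is at most $8\alpha^2$, which proves (2). $\blacksquare$

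*Proof of Theorem 10(1).* Every feasible point has excess risk at most $G^2/(2\mu)$, so we may assume $\alpha_0\le1$. Run Theorem 9 with $m=1$ and $\alpha=\alpha_0$ on the estimates of Theorem 8 with $\beta=1/n$. Since $\alpha_0\ge n^{-1/2}$, we have $\Lambda=O(\ln n)$, and the failure event contributes at most $\alpha_0^2G^2/\mu$. $\blacksquare$

### 4.3 Convex Case via Smoothing

*Proof of Theorem 10(2).* For a large constant $C$, let
$$a=C\min\left\{\frac{\ln^2n}T,\frac{\ln^3n\,\sqrt{\ln k}}{T^{3/2}}\right\}+\alpha_0\ln(en).$$
The claim is trivial if $a>1$. Otherwise, smooth the loss by Fact 7, which gives $\kappa=1+a^{-2}$. Apply Theorem 9 with $m=1$ and $\alpha=a/\ln(en)\ge\alpha_0$, again using Theorem 8 with $\beta=1/n$.

Here $\Lambda\le\ln(en)$. The number of rounds is $O(\ln^2n\cdot\min\{1/a,(\ln k/a^2)^{1/3}\})$, which is at most $T$ when $C$ is large. The excess risk for $\tilde\ell$ is $O\big(a^2G^2/(aG/R)\big)=O(aRG)$. Returning to $\ell$ adds at most $aRG$, and the failure event adds at most $2RG/n$. $\blacksquare$

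## 5 Conclusion and Open Questions

The size of the sensitive domain controls the number of rounds as well as the error. Acceleration can be improved when $\log k$ is much smaller than the number of rounds it would take, and the improved bound is a cube root.

Our lower bound for Gaussian learners needs quasi-polynomial $k$. Some condition is necessary, because one round suffices for constant $k$, but we do not know whether polynomial $k$ is enough. We also leave open the exact logarithmic factors and whether the factor $m^{2/3}$ in Theorem 4 is optimal.

## Appendix A. Round Complexity Lower Bound

**Theorem 13.** *There is a constant $C$ such that the following holds for $n\ge C$ and $1\le T<n$. Consider either of two settings.*

1. *We have $k\ge n^7$, and an adversary chooses each answer subject to an error of at most $C\sqrt{\ln n/n}$.*
2. *We have $\ln k\ge C\ln^2n$, and the learner is $\rho$-Gaussian with $\rho\le1$.*

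*There is a $G$-Lipschitz convex loss on a ball of radius $R$ such that every $T$-round learner has, on some dataset, expected excess risk*
$$\Omega\left(RG\min\left\{\frac1T,\frac{\sqrt{\ln k}}{T^{3/2}\ln n}\right\}\right).$$

**Corollary 14.** *Let $n\ge C$, $\ln k\ge C\ln^2n$ and $n^{-2}\le\rho\le1$.*

1. *For every $T\ge1$, the optimal worst-case expected excess risk of $T$-round $\rho$-Gaussian learners on Lipschitz convex losses is*
$$RG\cdot\tilde\Theta\left(\min\left\{\frac1T,\frac{\sqrt{\ln k}}{T^{3/2}}\right\}+\min\left\{1,\frac{(\ln k/\rho)^{1/4}}{\sqrt n}\right\}\right).$$
2. *Let $\kappa\ge2$. A $\rho$-Gaussian learner with expected excess risk at most $G^2/\lambda$ on all $G$-Lipschitz, $\lambda$-smooth, $(\lambda/\kappa)$-strongly convex losses needs $\Omega(\min\{n,\sqrt\kappa,(\kappa\ln k/\ln^2n)^{1/3}\})$ rounds.*

### A.1 The Hard Instance

Rescale so that $R=G=1$. We use a random dataset, so we may fix the learner's coins. Let $K$ be a power of two with $n^3\le K\le\sqrt k$, chosen later, and let $\mathbb F$ be the field of order $K$. A *line* is an affine map $\mathbb F\to\mathbb F$. Put
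$$b=\min\Big\{T,\Big\lfloor\frac{\ln k}{2\ln K}\Big\rfloor\Big\},\qquad J=\Big\lceil\frac{T+1}b\Big\rceil,\qquad M=Jb.$$
Then $2\le J\le n$ and $T<M\le2T$.

Example $i$ has public feature $i$ and is assigned the layers $S_i=\{j\in[M]:j\equiv i\pmod J\}$. No two of these layers are consecutive. Its sensitive feature is a tuple of lines $y=(h_j)_{j\in S_i}$. There are $K^{2b}\le k$ such tuples, and unused sensitive values get loss zero.

Let $\mathcal W$ be the unit ball of $\mathbb R^{[M]\times\mathbb F}$, and define the constants $w_{0,x}=\mathbf 1[x=0]/\sqrt M$. The loss is
$$\ell(w;(i,y))=\frac1{\sqrt{2b}}\sum_{j\in S_i}\max_{x\in\mathbb F}\big(w_{j-1,x}-w_{j,h_j(x)}\big)_+.$$
It is convex. The $j$th summand is $\sqrt2$-Lipschitz in blocks $j-1$ and $j$ of $w$, and different summands use disjoint blocks. By Cauchy–Schwarz, $\ell$ is $1$-Lipschitz.

Set $\pi_0=0$ and draw $\pi_1,\dots,\pi_M\in\mathbb F$ independently and uniformly. In *experiment $t$*, all lines are independent given $\pi$. A line in layer $j\le t$ is uniform subject to $h_j(\pi_{j-1})=\pi_j$, and a line in a later layer is uniform. Let $P_i^t$ be the resulting law of the $i$th sensitive feature given $\pi$. The actual dataset is drawn from experiment $M$.

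**Lemma 15.** *Suppose the joint law of $\pi$ and the output $w$ is within total variation distance $1/4$ of a law under which $\pi_M$ is uniform and independent of $w$. Then the expected excess risk is $\Omega(\sqrt b/T^{3/2})$.*

*Proof.* The point with coordinates $\mathbf 1[x=\pi_j]/\sqrt M$ has loss zero. Each layer is assigned to at least $n/(2J)$ examples. Taking $x=\pi_{j-1}$ in each maximum and telescoping gives
$$\mathcal L(w)\ge\frac{M^{-1/2}-w_{M,\pi_M}}{2J\sqrt{2b}}.$$
At most $4M$ coordinates of $w$ exceed $1/(2\sqrt M)$. So with probability at least $3/4-4M/K\ge1/2$,
$$\mathcal L(w)\ge\frac1{4J\sqrt{2bM}}\ge\frac{\sqrt b}{16T^{3/2}}.\qquad\blacksquare$$

The next lemma says that a query chosen without knowledge of $\pi_{\ge t}$ cannot see beyond layer $t$.

**Lemma 16.** *Let $t\ge1$. Let $\Phi$ be a random map from sensitive values to a Hilbert space, with $\|\Phi\|\le H$. If $(\Phi,\pi_{<t})$ is independent of $\pi_{\ge t}$, then for every $i$,*
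$$\mathbb E\,\big\|\mathbb E_{P_i^M}\Phi-\mathbb E_{P_i^t}\Phi\big\|^2\le H^2/K.$$

*Proof.* Condition on $\Phi$ and $\pi_{<t}$, and also on $\pi_t$ if $t\in S_i$. The lines in layers $j\le t$ now have the same fixed law under both distributions, so we average $\Phi$ over them. Since $S_i$ has no consecutive layers, the points $(\pi_{j-1},\pi_j)$ for $j\in S_i$ with $j>t$ remain independent and uniform in $\mathbb F^2$.

Let $\mathcal A$ send a function on lines to the function on $\mathbb F^2$ that averages it over the lines through each point. Both spaces carry the uniform measure. The matrix $\mathcal A^*\mathcal A$ has entry $1/K$ for equal lines, $0$ for distinct parallel lines, and $1/K^2$ otherwise. Thus
$$\mathcal A^*\mathcal A=\Pi_0+(I-\Pi_1)/K,$$
where $\Pi_0$ projects onto constants and $\Pi_1$ onto functions of the slope. Every tensor power of $\mathcal A$ therefore has squared norm at most $1/K$ on mean-zero functions. Apply this to each coordinate of the averaged $\Phi$ and sum. $\blacksquare$

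### A.2 Convex Case

*Proof of Theorem 13(1).* Take $K\in[n^3,2n^3)$. The adversary plans to answer $f_t$ with $\frac1n\sum_i\mathbb E_{P_i^t}f_t(i,\cdot)$. Under this plan, $f_t$ depends only on $\pi_{<t}$, and the output depends only on $\pi_{\le T}$.

By Lemma 16, Jensen's inequality and Markov's inequality, the planned answer is within $n^{-1/2}$ of $\mathbb E[f_t(D)\mid\pi]$ except with probability $n^{-2}$. Given $\pi$, the query is fixed and the examples are independent. So the distance of $f_t(D)$ from this mean has expectation at most $n^{-1/2}$. By McDiarmid's inequality, the distance is $O(\sqrt{\ln n/n})$ except with probability $n^{-2}$.

All planned answers are thus legal with probability at least $1-2/n$. If one is not, the adversary switches to exact answers. Lemma 15 completes the proof. $\blacksquare$

*Proof of Theorem 13(2).* Take $q=\lceil3\ln n\rceil$ and $K\in[n^{9q},2n^{9q})$, so that $\ln K=O(\ln^2n)$. Write $y_i=x_i^{\rm priv}$, and divide the $t$th answer by $\sigma_t$. It becomes
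$$\tau_t=\sum_iu_{t,i}(y_i)+A_t,\qquad u_{t,i}(y)=\frac{f_t(i,y)}{n\sigma_t},\qquad A_t\sim\mathcal N(0,I).$$
Here $u_{t,i}$ is determined by $\tau_{<t}$, and $\sum_t\|u_{t,i}(y)\|^2\le1$ always.

Let $\Delta_t$ be the total variation distance between the laws of $(\pi,\tau_{\le t})$ in experiments $M$ and $t$. Then $\Delta_0=0$, and we will show
$$\Delta_t\le\Delta_{t-1}+O(n^{-2}).\tag{5}$$
This gives $\Delta_T=O(1/n)$. In experiment $T$ the output is independent of $\pi_M$, so Lemma 15 then proves the theorem.

**Good Histories.** Fix $t$ and write $\tau=\tau_{<t}$. Let $u_i(y)$ be the concatenation of $u_{1,i}(y),\dots,u_{t-1,i}(y)$, and put
$$a_i(y)=\langle\tau,u_i(y)\rangle-\tfrac12\|u_i(y)\|^2.$$
Let $\Gamma_i(y)\in L^2(\mathcal N(0,I))$ be the function $A\mapsto\exp\big(\langle A,u_{t,i}(y)\rangle-\frac12\|u_{t,i}(y)\|^2\big)$. It has mean $1$ and norm at most $\sqrt e$. Define
$$\Phi_i(y)=\mathbf 1\big[|a_i(y)|\le2n\big]\cdot\Big(\bigoplus_{r=0}^{q-1}\big(a_i(y),u_i(y)\big)^{\otimes r}\Big)\otimes\Gamma_i(y).$$
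This map is determined by $\tau$, and $\|\Phi_i\|\le2(3n)^q$.

Call $(\pi,\tau)$ *good* if $\|\mathbb E_{P_i^M}\Phi_i-\mathbb E_{P_i^t}\Phi_i\|\le n^{-q-3}$ for all $i$. In experiment $t-1$, the pair $(\tau,\pi_{<t})$ is independent of $\pi_{\ge t}$. By Lemma 16, the probability of a bad pair in that experiment is at most
$$n\cdot4(3n)^{2q}\,n^{2q+6}/K\le n^{-2}.$$
In experiment $M$ it is therefore at most $\Delta_{t-1}+n^{-2}$.

**Changing One Example.** Fix $\pi$, and replace $P_i^M$ by $P_i^t$ for one $i$ at a time. We claim that each replacement changes the law of $(\tau,\tau_t)$, restricted to good $\tau$, by $O(n^{-3})$ in $L^1$. Total variation distance is at most the probability of the bad set under the first law plus the $L^1$ distance on the good set. So the claim implies (5).

To prove the claim, condition on the other sensitive features. Let $Q$ be the law of $(\tau,\tau_t)$ when the contribution of example $i$ is left out of every answer. Under $Q$, let $A_1,\dots,A_t$ denote the noise vectors, which are functions of the transcript. Put $B=\sum_{i'\ne i}u_{i'}(y_{i'})$, so that $\|B\|\le n-1$.

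When $y_i=y$, the density of the transcript with respect to $Q$ is $e^{X(y)}\,\Gamma_i(y)(A_t)$, where
$$X(y)=\sum_{j<t}\Big(\langle A_j,u_{j,i}(y)\rangle-\tfrac12\|u_{j,i}(y)\|^2\Big)=\big\langle(1,-B),\,(a_i(y),u_i(y))\big\rangle.$$
We approximate $e^{X(y)}$ by
$$F(y)=\mathbf 1\big[|a_i(y)|\le2n\big]\sum_{r<q}X(y)^r/r!.$$
The function $F(y)\Gamma_i(y)$ is the contraction of $\Phi_i(y)$ with the vector $\bigoplus_{r<q}(1,-B)^{\otimes r}/r!$. This vector has norm at most $n^q$ and depends on neither $y$ nor $A_t$. Given $\tau$, the vector $A_t$ is standard Gaussian under $Q$. Bounding the $L^1$ norm by the $L^2$ norm, we get for every good $\tau$
$$\mathbb E_{A_t}\Big|\big(\mathbb E_{y\sim P_i^M}-\mathbb E_{y\sim P_i^t}\big)\big[F(y)\,\Gamma_i(y)(A_t)\big]\Big|\le n^q\cdot n^{-q-3}=n^{-3}.\tag{6}$$

It remains to bound the approximation error. Fix $y$. If $|a_i(y)|>2n$, then $|X|>n$. Taylor's theorem and the inequality $(3|X|)^q/q!\le e^{3|X|}$ therefore give
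$$|e^X-F|\le e^{|X|}\Big(\frac{|X|^q}{q!}+\mathbf 1[|X|>n]\Big)\le e^{4|X|}\big(3^{-q}+e^{-3n}\big).$$
Under $Q$, the sum $Z=\sum_{j<t}\langle A_j,u_{j,i}(y)\rangle$ has conditionally centered Gaussian increments whose variances total at most $1$. Hence $\mathbb E_Qe^{\pm4Z}\le e^8$. Since $|X|\le|Z|+1/2$, we have $\mathbb E_Qe^{4|X|}\le2e^{10}$. As $\Gamma_i(y)(A_t)$ has mean $1$ given $\tau$,
$$\mathbb E_Q\big[\,|e^{X(y)}-F(y)|\,\Gamma_i(y)(A_t)\big]=O(n^{-3})$$
for every $y$. Together with (6), this proves the claim. $\blacksquare$

*Proof of Corollary 14(1).* The upper bound follows from Theorem 10(2) and the trivial bound $2RG$. Theorem 13 gives the first term of the lower bound when $T<n$. When $T\ge n$, the second term dominates the first.

For the second term we use the excess risk lower bound of Ghazi et al. (2024, Appendix C). It states that if $\varepsilon\le\ln k$ and $\delta\le0.4\varepsilon/k$, then for some $G$-Lipschitz convex loss on a ball of radius $R$, every $(\varepsilon,\delta)$-semi-sensitive DP algorithm has expected excess risk $\Omega(RG\min\{1,\sqrt{\ln k/(\varepsilon n)}\})$. A $\rho$-Gaussian learner is $(\varepsilon,\delta)$-DP with $\varepsilon=4\sqrt{\rho\ln k}$ and $\delta=k^{-2}$, and these values meet both conditions. $\blacksquare$

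### A.3 Strongly Convex and Smooth Case

*Proof of Corollary 14(2).* Suppose the learner uses $T<n$ rounds. Smooth the loss of Theorem 13, with $R=G=1$, by Fact 7 with $a=(\kappa-1)^{-1/2}$. The smoothed loss is $2$-Lipschitz and $(a+1/a)$-smooth, with condition number $\kappa$. Running the learner on it solves the original problem with expected excess risk at most $a+4/(a+1/a)\le5a$. By Theorem 13,
$$\min\left\{\frac1T,\frac{\sqrt{\ln k}}{T^{3/2}\ln n}\right\}=O(\kappa^{-1/2}),$$
which rearranges to the claim. $\blacksquare$
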